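\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bN}{\mathbf N}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\tod}{\overset{d}{\to}}

\begin{document}
\title{Order statistics of heavy-tailed Markov chains in total variation, and the limits of Wilks' theorem for the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood and empirical likelihood methods for the tail index treat the log-spacings as independent exponential variables. We determine their law when the data form a Markov chain with clustered extremes. Apart from polylogarithmically many of the largest values, the entire sorted sample is asymptotically equivalent, in Le Cam's sense, to the Gaussian limit of its empirical process. The equivalence is uniform over a nonparametric class of transition densities. It follows that the log-spacings with ranks of order $k$ are contiguous to those of an independent sample, and that any $o(k)$ of the standardized spacings are independent exponentials in total variation. As an application, we show that confidence intervals based on these order statistics can have uniformly asymptotically exact coverage at every rate slower than $k^{-1/2}$, but not at the rate $k^{-1/2}$.
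\end{abstract}

\section{Introduction}

Inference for the tail index is almost always based on upper order statistics. For independent data, much of its theory rests on the representation of \citet{Renyi}. Financial returns, insurance losses and network traffic are serially dependent, and their large values arrive in clusters. In this paper we find a replacement for R\'enyi's representation for Markov chains of this kind, and use it to decide when a Wilks theorem for the tail index is possible.

Let $X_1,\dots,X_n$ have distribution function $F$ with tail index $\gamma>0$. Put $U(x)=F^{-1}(1-1/x)$ and write $X_i=U(1/V_i)$, with $V_i$ uniform on $(0,1)$. Denote the order statistics by $X_{n,1}\le\dots\le X_{n,n}$ and $V_{(1)}\le\dots\le V_{(n)}$, set $V_{(n+1)}=1$, and define
\[
Y_j=j(\log X_{n,n-j+1}-\log X_{n,n-j}),\qquad E_j=j\log(V_{(j+1)}/V_{(j)}).
\]
For a Pareto tail, $Y_j=\gamma E_j$. For independent data, the $E_j$ are i.i.d.\ standard exponential. This is the basis of the exponential regression model
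\begin{equation}\label{erm}
Y_j\approx\{\gamma+b\,(j/k)^{-\rho}\}E_j,\qquad j=1,\dots,k,
\end{equation}
of \citet{BDGM} and \citet{FH}, where $k\to\infty$ and $k/n\to0$.

\citet{LuPeng} apply empirical likelihood (EL) to the $Y_j$. \citet{LN} add a bias correction. They fix $\rho$ at a canonical value $\rho_c$, keep only the mean structure of \eqref{erm}, and calibrate by a $\chi^2_1$ limit, so that no variance has to be estimated. \citet{Zhou} constructs honest confidence sets when $\rho$ is unknown. These papers assume independence. Since the method of Liang and Nolde does not use the exponential likelihood, it is natural to ask whether it, or any other statistic computed from the spacings, remains pivotal without independence.

For dependent data, Gaussian approximations of the tail empirical and quantile processes are available \citep{Drees00,Drees03}. They give the asymptotic normality of the Hill estimator, proved earlier by \citet{Hsing}, and of bias-corrected estimators \citep{dHMZ,CG}. However, their error is $o_p(k^{-1/2})$, whereas a single spacing has size $1/k$. They therefore do not describe the individual $Y_j$, on which the EL ratio depends. Nor do they say what an arbitrary function of the order statistics can achieve.

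We prove an approximation in total variation, which addresses both points. There are three results.
\begin{enumerate}
\item The sorted sample and the Gaussian limit of the empirical process can each be simulated from the other, with vanishing error in total variation and without knowledge of the transition law (Theorem~\ref{t1}).
\item On ranks of order $k$, the order statistics are contiguous to those of an independent sample, and any $o(k)$ of the $E_j$ are asymptotically i.i.d.\ exponential (Theorem~\ref{t2}).
\item The interval of Liang and Nolde undercovers when extremes cluster. Computed from $o(k)$ spacings, it becomes asymptotically exact. The resulting loss in length cannot be avoided (Theorem~\ref{t3}).
\end{enumerate}

For independent data, equivalence with a Gaussian experiment is due to \citet{Nussbaum}, and \citet{Drees01} found the white noise limit of local tail experiments. Our two simulation maps follow \citet{Carter} and \citet{BCLZ}. The closest results we know for unordered data that are not i.i.d.\ concern independent pairs whose pairing is lost \citep{BaiHsing,JWX} and permuted independent variables with unequal laws \citep{HNW}. We know of no earlier total variation approximation for the sorted values of a time series. Our proof has two main steps. We first show that a sorted Markov path contains an exactly i.i.d.\ subsample of positive proportion, even far into the tail. We then use this subsample as the smoothing variable in a Lindeberg argument for arbitrary bounded test functions.

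Section~\ref{s2} states the approximation theorems and Section~\ref{s3} gives examples. Section~\ref{s4} treats confidence intervals, and Section~\ref{s5} concludes. The proofs are in the Appendix.

\section{Methodology}\label{s2}

We assume that $(V_i)$ is a stationary Markov chain with uniform marginals. Its transition density $p$ is then a copula density, and large observations correspond to small values of $V_i$. Fix a constant $C_0\ge2$.

\medskip\noindent\textbf{Condition (M)}: The density $p$ is continuously differentiable on $(0,1)^2$, and
\begin{equation}\label{M1}
p(u,v)+u|\partial_up(u,v)|+v|\partial_vp(u,v)|\le\frac{C_0}{u+v}.
\end{equation}
Moreover, either $p\ge1/C_0$ everywhere, or
\begin{equation}\label{M2}
p(u,v)\ge\frac1{C_0(u+v)}\qquad\text{whenever }\tfrac14\le u/v\le4 .
\end{equation}

The first alternative includes independence, and the second forces extremes to cluster. No mixing assumption is needed, because (M) implies geometric mixing (Lemma~\ref{l1}). Let $W$ be the continuous centred Gaussian process on $[0,1]$ with covariance
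\[
\Gamma(s,t)=\sum_{h\in\mathbb Z}\Cov(\one\{V_0\le s\},\one\{V_h\le t\}).
\]
This is the usual weak limit of the empirical process of the chain.

Write $\ell=\log n$ and $d=\lceil\ell^3\rceil$. For large $n$, define a geometric grid and its cells by
\[
t_0=0,\qquad t_1=\ell^{80}/n,\qquad t_i=t_1^{1-(i-1)/d}\quad(1\le i\le d+1),\qquad I_i=(t_i,t_{i+1}].
\]
For $i\ge1$ we have $|I_i|/t_i\sim\ell^{-2}$. We have not tried to optimize the powers of $\ell$.

To allow an unknown marginal, fix a continuous reference distribution $F_0$ and let $1-F=H(1-F_0)$. Let $\mathcal H_n$ be the set of absolutely continuous increasing bijections $H$ of $[0,1]$ such that
\begin{equation}\label{H}
\Big|\frac{H(t_1)}{t_1}-1\Big|\le\ell^{-15},\qquad |H'-1|\le\ell^{-15}\text{ a.e. on }(t_1,1),\qquad
n\sum_{i=1}^d\int_{I_i}\Big(H'-\frac{|H(I_i)|}{|I_i|}\Big)^2\le\frac1\ell .
\end{equation}
This set contains the usual local alternatives for the tail index; see \eqref{Hv}. We compare the processes
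\[
N(t)=\#\{i\le n:V_i\le H(t)\},\qquad Z(t)=nH(t)+\sqrt n\,W(t),\qquad t_1\le t\le1 .
\]
Almost surely, $N(t)$ counts the observations with $1-F_0(X_i)\le t$. So $N$ records every order statistic and its rank, except that the largest values, about $\ell^{80}$ of them, are only counted.

Define two randomized maps, neither of which depends on $p$ or $H$.
\begin{itemize}
\item $\mathsf SZ$ equals $\lfloor Z(t_i)\rfloor$ at $t_i$. Inside each cell $I_i$, $i\ge1$, it has unit jumps at $(\lfloor Z(t_{i+1})\rfloor-\lfloor Z(t_i)\rfloor)_+$ independent uniform points.
\item $\mathsf BN$ adds independent uniform $[0,1)$ variables to $N(t_1),\dots,N(t_d)$ and keeps $N(1)=n$. It joins consecutive values by independent Brownian bridges with variance parameter $n$.
\end{itemize}
We write $\TV$ for the total variation distance between the laws of two random elements.

\begin{theorem}\label{t1}
Uniformly over all $p$ satisfying (M) and all $H\in\mathcal H_n$,
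\[
\TV(N,\mathsf SZ)\to0\qquad\text{and}\qquad\TV(\mathsf BN,Z)\to0,\qquad n\to\infty .
\]
In particular, the Le Cam distance between the experiments generated by $N$ and by $Z$, with parameter $(p,H)$, tends to zero.
\end{theorem}

See Appendix~\ref{a1} for the proof.

\begin{rmk}
With $H(t)=t$, the first statement describes the joint law of all $V_{(j)}$ with $j\ge2\ell^{80}$. Like R\'enyi's representation, it then applies to every marginal $F$ through $X_{n,n-j+1}=U(1/V_{(j)})$. Thus, if two chains have the same $F$ and the same $\Gamma$, no test based on these order statistics can asymptotically do better than guessing between them. Sorting erases all features of the dependence except the covariance $\Gamma$.
\end{rmk}

The next theorem says in what sense \eqref{erm} survives dependence. From now on, we assume
\[
k\ge\ell^{200},\qquad k/n\to0 .
\]

\begin{theorem}\label{t2}
Let $p=p_n$ satisfy (M) and let $0<\delta<1$.
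\begin{enumerate}
\item[(a)] The law of $(V_{(j)})_{\delta k\le j\le k/\delta}$ and its law for an independent sample are mutually contiguous.
\item[(b)] Let $\mathcal J\subset[\delta k,k]$ be a deterministic set of integers with $|\mathcal J|=o(k)$. The total variation distance between $(E_j)_{j\in\mathcal J}$ and a vector of i.i.d.\ standard exponential variables tends to zero.
\end{enumerate}
\end{theorem}

See Appendix~\ref{a2} for the proof.

\begin{rmk}
Part (a) is a transfer principle. Any statistic of these order statistics that is $o_p(1)$ or $O_p(1)$ for independent data has the same property for the chain. No smoothness of the statistic or of $F$ is required. Consistency results, rates and stochastic expansions on this range of ranks therefore need no new proof.
\end{rmk}

\section{Examples}\label{s3}

\begin{example}[Clayton chain]\label{ex1}
Let $p(u,v)=2uv/(u+v-uv)^3$. Then
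\[
\frac{2uv}{(u+v)^3}\le p(u,v)\le\frac{16uv}{(u+v)^3},\qquad |u\partial_u\log p|\le2,\qquad|v\partial_v\log p|\le2 .
\]
Hence (M) holds with $C_0=20$. Extremes cluster, since $\Prob(V_1\le u\mid V_0\le u)\to1/2$ as $u\to0$.
\end{example}

\begin{example}[ARCH(1)]\label{ex2}
Let $X_i=s(X_{i-1})|\varepsilon_i|$ be the absolute value of a stationary Gaussian ARCH(1) process, where $s(x)^2=a_0+a_1x^2$ and $a_0,a_1>0$. By \citet{Goldie}, $1-F(x)\sim cx^{-1/\gamma}$ for some $c,\gamma>0$. The marginal density is $f(y)=\E[\varphi(y/s(X_0))/s(X_0)]$, where $\varphi$ is the half-normal density. Splitting the range of $s(X_0)/y$ dyadically gives $f(y)\asymp(1+y)^{-1-1/\gamma}$ and $|f'(y)|\le Cf(y)/(1+y)$.

Put $u=1-F(x)$, $v=1-F(y)$ and $z=(1+y)/s(x)$. Then $u/v\asymp z^{1/\gamma}$ and
\[
(u+v)\,p(u,v)=(u+v)\frac{\varphi(y/s(x))}{s(x)f(y)}\asymp(z+z^{1+1/\gamma})\,\varphi(y/s(x)).
\]
Since $|z-y/s(x)|\le a_0^{-1/2}$, this is bounded above, and it is bounded below when $z\asymp1$. The operators $u\partial_u$ and $v\partial_v$ cost a factor of at most $C(1+z^2)$, which $\varphi$ absorbs. So (M) holds for some $C_0$.
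\end{example}

\begin{example}[Invisible dependence]
Let $p(u,v)=1+\frac15\cos2\pi(u-v)+\frac35\sin2\pi(u-v)$. On centred functions, the transition operator is normal with nonzero eigenvalues $z=(1\pm3\mathrm i)/10$. Since $z/(1-z)$ is purely imaginary, $\Gamma$ is the Brownian bridge covariance. The order statistics in Theorem~\ref{t1} are therefore asymptotically those of an independent sample.
\end{example}

Some regularity of the transition law is necessary. In a max-autoregressive chain, many pairs of large observations have exactly the same ratio, so the sorted sample is asymptotically singular with respect to an independent one.

\section{Application}\label{s4}

Fix $\rho_c<0$ and put $x_j=(1,(j/k)^{-\rho_c})^\top$. For a set $\mathcal J$ of $m$ ranks, define
\[
R_{\mathcal J}(\gamma)=\inf\Big\{-2\sum_{j\in\mathcal J}\log(mw_j):\ b\in\mathbb R,\ w_j>0,\ \sum_{j\in\mathcal J}w_j=1,\ \sum_{j\in\mathcal J}w_jx_j\big(Y_j-(\gamma,b)x_j\big)=0\Big\}.
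\]
For $\mathcal J=\{1,\dots,k\}$ this is the statistic of \citet{LN}. We allow $F$ and $\gamma$ to depend on $n$, subject to the following condition.

\medskip\noindent\textbf{Condition (T)}: The index $\gamma$ has a limit in $(0,\infty)$. The function $U$ is positive and locally absolutely continuous on $[n/(2k),\infty)$. Uniformly on this range,
\[
xU'(x)/U(x)=\gamma+b\,(kx/n)^{\rho_c}+o(k^{-1/2}),\qquad\text{for some }b=O(k^{-1/2}).
\]

Thus any bias is negligible or has the canonical form, which isolates the effect of dependence. We call a sequence of confidence sets \emph{uniformly exact} if its coverage tends to $1-\alpha$ along every sequence $(p_n,F_n)$ satisfying (M) and (T).

\begin{theorem}\label{t3}
\begin{enumerate}
\item[(a)] Assume (M) and (T), with $p$ fixed. Suppose that $\Gamma_0(s,t)=\lim_{u\to0}\Gamma(us,ut)/u$ exists for all $s,t>0$, and put $\sigma^2=\Gamma_0(1,1)$. Then
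\[
R_{\{1,\dots,k\}}(\gamma)\tod\sigma^2\chi_1^2,
\]
and $\sigma^2\ge1+2\liminf_{u\to0}\Prob(V_1\le u\mid V_0\le u)$.
\item[(b)] Let $m\to\infty$ with $m=o(k)$, and let $\mathcal J=\{k-\lfloor ik/(2m)\rfloor:0\le i<m\}$. The set $\{\gamma':R_{\mathcal J}(\gamma')\le\chi^2_{1,1-\alpha}\}$ is uniformly exact and has diameter $O_p(m^{-1/2})$.
\item[(c)] Let $C_0>20$, and let $\mathcal I_n$ be any uniformly exact confidence set computed from $(X_{n,n-j})_{j\ge2\ell^{80}}$, possibly with randomization. For the chain of Example~\ref{ex1} with a Pareto marginal of index $\gamma_0$,
\[
\liminf_{n\to\infty}\Prob\Big(\frac{\gamma_0}{1+v/\sqrt k}\in\mathcal I_n\Big)\ge1-2\alpha\qquad\text{for every }v\in\mathbb R .
\]
In particular, if $\alpha<1/3$, the diameter of $\mathcal I_n$ is not $O_p(k^{-1/2})$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{a3} for the proof.

\begin{rmk}
By Lemma~\ref{l1} and dominated convergence, $\Gamma_0$ exists whenever each pair $(V_0,V_h)$ has a tail copula. This holds in Examples~\ref{ex1} and~\ref{ex2}, where the law of $V_1/V_0$ given $V_0=u$ converges on $(0,\infty)$ as $u\to0$. In Example~\ref{ex1}, $\sigma^2\ge2$, so the nominal 95\% interval has limiting coverage below 84\%.
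\end{rmk}

\begin{rmk}
Since $k/m$ may diverge arbitrarily slowly, parts (b) and (c) match. They also show that the restriction $|\mathcal J|=o(k)$ in Theorem~\ref{t2}(b) is sharp. Part (c) does not exclude conservative intervals. Nor does it exclude intervals that are exact for each fixed chain with a tail limit, such as those based on the variance estimators of \citet{Drees03}. It shows that no such correction can work uniformly. The reason is that a small change in the dependence can have the same effect on the sorted sample as a random change in the tail index.
\end{rmk}

\section{Conclusion}\label{s5}

For Markov chains satisfying (M), the order statistics look like those of an independent sample at small scales. At large scales they are described completely by the covariance of the empirical process. This explains the behaviour of EL based on spacings: its implicit variance estimate is determined at small scales, while the variance of the estimator is determined at large ones.

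The equivalence is global in the dependence but local in the marginal distribution. It omits the exact values of about $\ell^{80}$ extreme observations. We have not treated processes that are not Markov in the observed variable, such as GARCH(1,1). All results are asymptotic, and we make no claim about their accuracy at moderate sample sizes.

\appendix
\section{Proofs}

We write $\|\cdot\|$ for $L^2$ and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $L_0^2$ for the centred functions in $L^2(0,1)$. The operator $Pg(u)=\int p(u,v)g(v)\,dv$ is a contraction of $L^2(0,1)$. We use two standard facts.

\emph{Gaussian comparison.} Suppose two Gaussian processes, indexed linearly by a Hilbert space, have means $\mu,\mu'$ and covariance operators $\Sigma,\Sigma'$ lying between $cI$ and $CI$. Their Kullback--Leibler divergence, in either direction, is at most
\begin{equation}\label{G}
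C'\big(\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_\HS^2\big),
\end{equation}
where $C'$ depends only on $c$ and $C$.

\emph{Yurinskii's coupling} \citep[Chapter 10]{Pollard}. Let $\zeta_i$ be independent centred vectors in a $d$-dimensional Euclidean space, and put $B=d\epsilon^{-3}\sum_i\E|\zeta_i|^3$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/d)$.

\subsection{Proof of Theorem~\ref{t1}}\label{a1}

In this subsection, constants depend only on $C_0$, and all error terms are uniform in $p$ and $H$.

\begin{lemma}\label{l1}
There is $q<1$ such that $\|Pg\|\le q\|g\|$ for $g\in L_0^2$. Consequently:
\begin{enumerate}
\item[(a)] $\Var\sum_{i\in Q}g(V_i)\le C|Q|\,\|g\|^2$ for every finite set $Q$;
\item[(b)] the $\beta$-mixing coefficients satisfy $\beta(h)\le Cq^h$;
\item[(c)] the operator $\Sigma=I+\sum_{h\ge1}(P^h+P^{*h})$ on $L_0^2$, which is the covariance of $g\mapsto\int g\,dW$, satisfies $cI\le\Sigma\le CI$.
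\end{enumerate}
\end{lemma}

\begin{proof}
If $p\ge1/C_0$, take $q=1-1/C_0$. Otherwise let $B_a=(2^{-a-1},2^{-a}]$ and let $g_a$ be the mean of $g$ on $B_a$. By \eqref{M2}, $p\ge c/|B_a|$ on $B_a\times(B_a\cup B_{a+1})$. Therefore
\[
\|g\|^2-\|Pg\|^2=\E\Var(g(V_1)\mid V_0)\ge c\sum_{a\ge0}\Big\{\int_{B_a}(g-g_a)^2+2^{-a}(g_a-g_{a+1})^2\Big\}.
\]
Young's convolution inequality gives $\sum_a2^{-a}(g_a-g_0)^2\le C\sum_a2^{-a}(g_a-g_{a+1})^2$. The right side of the display is thus at least $c\|g-g_0\|^2\ge c\|g\|^2$. This proves the first claim and (a).

By \eqref{M1}, $\|p(u,\cdot)\|^2\le C_0/u$. Hence $\beta(h)\le q^{h-1}\int\|p(u,\cdot)\|\,du\le Cq^h$. Part (c) follows from $\Sigma=(I-P^*)^{-1}(I-P^*P)(I-P)^{-1}$.
\end{proof}

Fix an integer $r\asymp\ell$ with $\beta(r)\le n^{-2}$. Put $s_i=H(t_i)$ and $J_i=H(I_i)$. Using independent randomization, define two sequences with uniform marginals:
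\begin{itemize}
\item $\bar V_i$ equals $V_i$ if $V_i>s_1$, and is a fresh uniform point of $J_0$ otherwise;
\item $\tilde V_i$ is a fresh uniform point of whichever cell $J_0,\dots,J_d$ contains $V_i$.
\end{itemize}
The process $N$ is a function of the multiset $\{\bar V_1,\dots,\bar V_n\}$.

Let $\Pi$ be the projection that averages a function over each cell. Let $\Pi_0$ average over $J_0$ only and leave the function unchanged elsewhere. By \eqref{M1}, the kernel of $(\Pi_0-\Pi)P$ is bounded by $C\ell^{-2}(u+v)^{-1}\one\{u>s_1\}$, and the same holds for $P^*$. Hence
\begin{equation}\label{HS}
\|(\Pi_0-\Pi)P\|_\HS+\|P(\Pi_0-\Pi)\|_\HS\le C\ell^{-3/2}.
\end{equation}

The next lemma finds an i.i.d.\ sample inside the sorted path.

\begin{lemma}\label{l2}
There is $c_1>0$ such that the following holds with $n_0=\lfloor c_1n\rfloor$ and $n/3\le n'\le n$. After an auxiliary randomization involving only the first $n'$ observations, there exist a $\sigma$-field $\mathcal A$, for which $V_{n'}$ is measurable, and an event in $\mathcal A$ of probability $1-o(1)$. On this event, $\{\bar V_1,\dots,\bar V_{n'}\}$ is the union of an $\mathcal A$-measurable multiset and $n_0$ points that are i.i.d.\ uniform on $(0,1)$ given $\mathcal A$. The same is true of $\tilde V$.
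\end{lemma}

\begin{proof}
Suppose \eqref{M2} holds. Choose an integer $a_*$ and $\nu\in[3/2,2]$ with $\nu^{-a_*}=s_1$. Define bands $B_a=(\nu^{-a-1},\nu^{-a}]$ for $0\le a\le a_*$. For a constant $\lambda\in(0,1)$,
\[
p\ge p^{(1)}:=\sum_a\frac{\lambda}{|B_a|}\one_{B_a\times B_a}.
\]
If instead $p\ge1/C_0$, use the single band $(0,1)$. Put $p^{(0)}=p-p^{(1)}$. As in the splitting construction of \citet{Nummelin}, attach $\epsilon_i\in\{0,1\}$ to each step, so that the path and its labels have density $\prod_ip^{(\epsilon_i)}(V_i,V_{i+1})$. Call a step \emph{marked} if $\epsilon_i=1$, and call a point \emph{free} if it lies between two marked steps.

Delete the free points and merge each run of marked steps into one marked step. Call the result the skeleton; it contains $V_{n'}$. The path is recovered by inserting, into each marked step of the skeleton, an arbitrary finite sequence of points from the band of that step. The only constraint is that the total length be $n'$. Each point inserted in $B_a$ multiplies the density by $\lambda/|B_a|$.

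Given the skeleton, the numbers of inserted points are therefore i.i.d.\ geometric, conditioned on their sum $T$. The positions are independent and uniform in their bands. A geometric variable is Poisson with an exponentially distributed mean. Adjoin these means, drawn from their conditional law given the counts, and let $\mathcal A_0$ be generated by them and the skeleton. Independent Poisson variables conditioned on their sum are multinomial. So, given $\mathcal A_0$, the free points in random order are $T$ i.i.d.\ draws from a mixture $\sum_a\pi_a\operatorname{Unif}(B_a)$.

It remains to bound the weights from below. The number $T_a$ of free points in $B_a$ has mean $(n'-2)\lambda^2|B_a|$. It is a sum of indicators that each involve three consecutive states, so Lemma~\ref{l1} gives $\Var T_a\le Cn|B_a|$. Thus $T_a\ge2cn|B_a|$ except with probability $C/(n|B_a|)$. Given $\mathcal A_0$, $T_a$ is binomial with mean $T\pi_a$. If that mean is below $cn|B_a|$, then $T_a\ge2cn|B_a|$ has conditional probability at most $C/(n|B_a|)$. Since $\sum_a(n|B_a|)^{-1}\to0$, with probability $1-o(1)$ we have
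\[
T\pi_a\ge cn|B_a|\qquad\text{for all }a .
\]

On this event, for a constant $c_2>0$, we have $T\ge c_2n$, and the $\bar V$-values of the free points have a density at least $c_2$ on $(0,1)$. On $J_0$ this uses $|B_{a_*}|\ge s_1/3$. Each such value can therefore be generated as a uniform draw with probability $c_2$, and from a residual density otherwise. With probability $1-o(1)$, at least $\lfloor c_2^2n/2\rfloor$ draws are of the first kind. Select the first $\lfloor c_2^2n/2\rfloor$ of them, and adjoin to $\mathcal A_0$ the mixture indicators and all other values. This proves the claim for $\bar V$. Redrawing each point within its cell gives the claim for $\tilde V$.
\end{proof}

In the presence of such a sample, we can exchange $\bar V$ for $\tilde V$.

\begin{lemma}\label{l3}
Let $V_0$ be $\mathcal A$-measurable, and suppose that given $\mathcal A$ the sequence $(V_i)_{i\ge1}$ is the chain started at $V_0$. Put $\xi_i=\bar V_i$. Let $(\xi_i')$ be a copy of $(\tilde V_i)$ and let $\omega_1,\dots,\omega_{n_0}$ be i.i.d.\ uniform, both independent of everything else. Let $n'\le n$. Uniformly over $\mathcal A$-measurable random symmetric functions $G$ with values in $[0,1]$,
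\[
\E G(\xi_1,\dots,\xi_{n'},\omega_1,\dots,\omega_{n_0})-\E G(\xi'_1,\dots,\xi'_{n'},\omega_1,\dots,\omega_{n_0})=o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on differences.} For a multiset $\zeta$, complete it to size $n'+n_0$ with i.i.d.\ uniform points, and let $g(\zeta)$ be the average of $G$ over these points. Write $+$ for union and put $D_xg(\zeta)=g(\zeta+x)-g(\zeta)$.

If $|\zeta|\le n'$, then $D_{x_1}\cdots D_{x_j}g(\zeta)$ is the $j$th Hoeffding kernel of a symmetric function, bounded by one, of at least $n_0$ i.i.d.\ variables. It integrates to zero in each argument. Orthogonality of the Hoeffding decomposition gives
\begin{equation}\label{Hoef}
\|D^jg(\zeta)\|_{L^2((0,1)^j)}\le\binom{n_0}{j}^{-1/2}\le Cn^{-j/2},\qquad j=1,2,3 .
\end{equation}

By \eqref{M1}, the density of $\xi_i$ given the past is at most $C/\max(V_{i-1},s_1)$, and similarly for $\xi'_i$. If $M$ has the law of this bound, then $\E M\le C\ell$ and $\E M^2\le C/s_1$.

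Suppose $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$ are $\sigma$-fields and $(G,\zeta)$ is $\mathcal F_1$-measurable. Suppose that the point $y_a$ has density at most $M_a$ given $\mathcal F_a$, where $M_a$ is $\mathcal F_a$-measurable and distributed as $M$. Suppose also that $y_1$ is $\mathcal F_2$-measurable and $y_2$ is $\mathcal F_3$-measurable. Put $\phi=D_{y_1}D_{y_2}D_{y_3}g(\zeta)$. Integrating out $y_3,y_2,y_1$ in turn gives $\E[\phi^2/(M_2M_3)]\le Cn^{-3}\E M_1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{third}
\E|\phi|\le Cn^{-3/2}(\E M\,\E M^2)^{1/2}\le Cn^{-3/2}(\ell/s_1)^{1/2}\le Cn^{-1}\ell^{-39}.
\end{equation}
In the same way, $\E|D_{y_1}g(\zeta)|\le C(\ell/n)^{1/2}$.

\emph{Step 2: replacement.} Let $\Xi_t=\{\xi_1,\dots,\xi_t\}$ and $\Xi'_s=\{\xi'_1,\dots,\xi'_s\}$. The difference in the lemma is $\E g(\Xi_{n'})-\E g(\Xi'_{n'})$, which telescopes to
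\begin{equation}\label{tele}
\sum_{\substack{t,s\ge1\\t+s=n'+1}}\Big\{\E D_{\xi_t}g(\Xi_{t-1}+\Xi'_{s-1})-\E D_{\xi'_s}g(\Xi_{t-1}+\Xi'_{s-1})\Big\}.
\end{equation}
Terms with $\min(t,s)\le2r+1$ contribute $O(r(\ell/n)^{1/2})$ in total. For the others, write
\[
D_{\xi_t}g(\Xi_{t-1}+\Xi'_{s-1})=D_{\xi_t}g(\Xi_{t-r-1}+\Xi'_{s-1})+\sum_{j=t-r}^{t-1}D_{\xi_j}D_{\xi_t}g(\Xi_{j-1}+\Xi'_{s-1}).
\]
The first term has expectation $O(\beta(r))$, because $\int D_xg\,dx=0$.

In each remaining term, reduce the argument of $g$ to $\zeta=\Xi_{t-2r-1}+\Xi'_{s-2r-1}$. Remove points one at a time, latest first, starting with the unprimed sequence. There are at most $4r$ removals, and each produces a term of one of the forms
\[
D_{\xi_i}D_{\xi_j}D_{\xi_t}g(\Xi_{i-1}+\Xi'_{s-1})\quad(i<j),\qquad
D_{\xi'_i}D_{\xi_j}D_{\xi_t}g(\Xi_{t-2r-1}+\Xi'_{i-1}).
\]
In both forms, the three points can be revealed after the argument of $g$ while respecting the time order of each chain. So \eqref{third} applies.

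The pair $(\xi_j,\xi_t)$ is independent of $(G,\zeta)$ up to an error $\beta(r)$ in total variation. Its density is the kernel of $\Pi_0P^{t-j}\Pi_0$. Identifying operators with their kernels, we obtain
\[
\E D_{\xi_t}g(\Xi_{t-1}+\Xi'_{s-1})=\sum_{h=1}^r\big\langle\E D^2g(\zeta),\Pi_0P^h\Pi_0\big\rangle+O\big(r\beta(r)+r^2n^{-1}\ell^{-39}\big).
\]
The primed term in \eqref{tele} has the same expansion, with the same $\zeta$ and with $\Pi$ in place of $\Pi_0$. Now
\[
\Pi_0P^h\Pi_0-\Pi P^h\Pi=(\Pi_0-\Pi)P^h\Pi_0+\Pi P^h(\Pi_0-\Pi)
\]
has Hilbert--Schmidt norm at most $C\ell^{-3/2}$ by \eqref{HS}. By \eqref{Hoef}, each of these summands of \eqref{tele} is $O(rn^{-1}\ell^{-3/2})$. The sum is $O(\ell^{-1/2})$.
\end{proof}

We next treat the counts. Let $\bN=(N(t_i))_{i=1}^d$ and $\bZ=(Z(t_i))_{i=1}^d$. Let $\bN^*$ be $\bN$ plus an independent uniform vector on $[0,1)^d$.

\begin{lemma}\label{l4}
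$\TV(\bN^*,\bZ)\to0$.
\end{lemma}

\begin{proof}
Give $\mathbb R^d$ the Euclidean norm
\[
|z|_n^2=\sum_{i=0}^d\frac{(z_{i+1}-z_i)^2}{n|I_i|},\qquad z_0=z_{d+1}=0 .
\]
Since $n|I_i|\ge c\ell^{78}$, vectors in $[-1,1]^d$ have norm $O(\ell^{-37})$. If $B^0$ is a Brownian bridge, then $\mathbf B=\sqrt n(B^0(t_i))_i$ is standard Gaussian for this norm.

\emph{Step 1: both laws are stable under small shifts.} Lemma~\ref{l1}(c) gives $\TV(\bZ+z,\bZ)\le C|z|_n$.

Consider the cell counts of $n_0$ uniform points, with one extra point placed in $J_i$. Their density with respect to the counts of $n_0+1$ uniform points is the count in $J_i$ divided by its mean. The distance between these two laws is thus at most $(n_0|J_i|)^{-1/2}$. Hence moving one unit from cell $i$ to cell $i'$ costs at most $(n_0|J_i|)^{-1/2}+(n_0|J_{i'}|)^{-1/2}$ in total variation. Apply this conditionally on the $\sigma$-field of Lemma~\ref{l2}, and sum over moves. For integer $z$,
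\begin{equation}\label{shift}
\TV(\bN^*+z,\bN^*)\le C\sqrt d\,|z|_n+o(1),
\end{equation}
with $o(1)$ independent of $z$. For real $z$, split the uniform vector plus $z$ into its integer and fractional parts, and condition on both. The fractional part is uniform, and the integer part is within $O(\ell^{-37})$ of $z$. So \eqref{shift} holds for all $z$.

\emph{Step 2: a coupling.} Write $\bN-\E\bN=\sum_j\chi_j$, where $\chi_j=(\one\{V_j\le s_i\}-s_i)_i$. Then $|\chi_j|_n\le C\ell^{-39}$, and $\E|\sum_{j\in Q}\chi_j|_n^2\le C|Q|d/n$ by Lemma~\ref{l1}(a).

Cut time into $K$ blocks of length $L=\lceil\ell^{14}\rceil$, separated by gaps of length $r$, with $K$ maximal. The indices outside the blocks contribute $O(dr/L)=O(\ell^{-10})$ in mean square. By the coupling of \citet{Berbee}, the blocks agree with independent copies except with probability $n\beta(r)$. The third moments of the block sums add up to at most $CL\ell^{-39}d=O(\ell^{-22})$. Yurinskii's coupling with $\epsilon=\ell^{-5}$ then has $B=O(\ell^{-4})$.

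The resulting Gaussian vector is $\sqrt n(W'(s_i))_i$, where $W'$ has covariance operator
\[
\Sigma'=\frac{KL}n\Big\{I+\sum_{h=1}^{L-1}(1-h/L)(P^h+P^{*h})\Big\}.
\]
We have $\|\Sigma'^{1/2}-\Sigma^{1/2}\|^2\le\|\Sigma'-\Sigma\|\le Cr/L$. Construct $W$ and $W'$ from one white noise. Replacing $W'$ by $W$ then costs $O(dr/L)$ in mean square. By \eqref{H}, $|s_i-t_i|\le\ell^{-15}t_i$, so replacing $s_i$ by $t_i$ in $W$ costs $O(d\ell^2\ell^{-15})$. Both are $O(\ell^{-10})$. Since $\E\bN=\E\bZ$, we have a coupling with $|\bN^*-\bZ|_n=O_p(\ell^{-5})$.

\emph{Step 3: smoothing.} Add an independent copy of $\ell^{-4}\mathbf B$ to both vectors. By Step 1, each law changes by at most $Cd\ell^{-4}+o(1)$. By Step 2, the distance between the new laws is at most $\E\min(1,\ell^4|\bN^*-\bZ|_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Split the sample into two halves. Lemma~\ref{l2} provides $n_0$ uniform points in the first half. Their $\sigma$-field contains the last state of that half, so they are conditionally independent of the second half. By Lemma~\ref{l3}, we may replace the second half by an independent $\tilde V$-sequence, at a cost $o(1)$ in total variation for the pooled multiset.

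The new second half again contains $n_0$ uniform points. A second application of Lemma~\ref{l3} replaces the first half by another independent $\tilde V$-sequence. The resulting law is invariant under redrawing each point within its cell. Redrawing does not increase total variation, so
\begin{equation}\label{scr}
\TV\big(\{\bar V_1,\dots,\bar V_n\},\{\tilde V_1,\dots,\tilde V_n\}\big)\to0 .
\end{equation}

Up to an error $o(1)$, the jumps of $N$ in $I_i$ are therefore i.i.d.\ with density $H'/|J_i|$ given $\bN$. Replace this density by the uniform one. Bounding Kullback--Leibler divergence by $\chi^2$ divergence, the cost is at most
\[
\sum_{i=1}^dn|J_i|\,\frac{|I_i|}{|J_i|^2}\int_{I_i}\Big(H'-\frac{|J_i|}{|I_i|}\Big)^2\le\frac C\ell .
\]
Lemma~\ref{l4} gives $\TV(\bN,\lfloor\bZ\rfloor)\to0$. Hence $\TV(N,\mathsf SZ)\to0$.

For the other direction, Lemma~\ref{l4} shows that $\mathsf BN$ is within $o(1)$ of the Brownian bridge interpolation $Z^\circ$ of $\bZ$. Identify a path on $[t_1,1]$ with the functionals $n^{-1/2}\int g\,dZ$, $g\in\Pi_0L_0^2$. For $Z$, these have mean $\sqrt n\,\Pi_0(H'-1)$ and covariance $\Pi_0\Sigma\Pi_0$. For $Z^\circ$, they have mean $\sqrt n\,\Pi(H'-1)$ and covariance $\Pi\Sigma\Pi+\Pi_0-\Pi$.

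The means differ by at most $\ell^{-1/2}$, by \eqref{H}. The covariances differ by $\Pi_0(\Sigma-I)\Pi_0-\Pi(\Sigma-I)\Pi$. Its Hilbert--Schmidt norm is $O(\ell^{-3/2})$, by \eqref{HS} and Lemma~\ref{l1}. Now \eqref{G} gives $\TV(Z,Z^\circ)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}\label{a2}

\begin{proof}
Take $H(t)=t$. Constants may now depend on $\delta$. Choose grid points $t_-\sim\delta k/(2n)$ and $t_+\sim2k/(\delta n)$. By Lemma~\ref{l1}(a), with probability tending to one, the order statistics in question are determined by $N$ on $[t_-,t_+]$. Let $\Prob_n$ and $Q_n$ be the laws of $N$ and $Z$ on this window. A superscript $0$ refers to independence. Since $\mathsf S$ acts cell by cell, Theorem~\ref{t1} shows that $\Prob_n-\mathsf SQ_n$ and $\Prob_n^0-\mathsf SQ_n^0$ tend to zero in total variation.

(a) Let $\Pi_w$ average over $(0,t_-]$ and over $(t_+,1)$, and act as the identity between them. By \eqref{M1},
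\[
\|\Pi_wP\|_\HS^2\le2+C\log(t_+/t_-)\le C,
\]
and likewise for $P^*$. Hence $\|\Pi_w(\Sigma-I)\Pi_w\|_\HS\le C$. By \eqref{G}, the Kullback--Leibler divergences between $Q_n$ and $Q_n^0$ are bounded in both directions. The likelihood ratios are thus uniformly integrable, which gives mutual contiguity. Contiguity is preserved by $\mathsf S$ and by $o(1)$ changes in total variation.

(b) It suffices to argue along subsequences. Fix a large integer $D$, and choose grid points $t_-=\tau_0<\dots<\tau_D=t_+$ with asymptotically equal ratios. The argument for \eqref{HS}, applied to this partition of the window, gives the bound $C/D$. As in the proof of Theorem~\ref{t1}, $Q_n$ is then within $C/D$ of the law obtained by Brownian bridge interpolation between the $\tau_i$. Under $Q_n^0$ this interpolation is exact.

Along a subsequence, the laws of $k^{-1/2}(Z(\tau_i)-n\tau_i)_i$ under $Q_n$ and $Q_n^0$ converge in total variation to two nondegenerate normal laws. Approximate their density ratio within $1/D$ in $L^1$ by a continuous compactly supported function $\Lambda$. Put $w_n=k^{-1/2}(N(\tau_i)-n\tau_i)_i$. The map $\mathsf S$ changes each $Z(\tau_i)$ by less than one. So, uniformly over events $A$ determined by the window,
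\begin{equation}\label{LR}
\Prob_n(A)=\E^0[\Lambda(w_n)\one_A]+O(1/D)+o(1).
\end{equation}

Under independence, $\log V_{(j)}=-\sum_{i=j}^nE_i/i$ with i.i.d.\ $E_i$. Replace $(E_j)_{j\in\mathcal J}$ by an independent copy, and call the new count vector $w_n'$. By Kolmogorov's inequality, the $\log V_{(j)}$ change uniformly by $O_p(|\mathcal J|^{1/2}/k)=o_p(k^{-1/2})$. Only $o_p(\sqrt k)$ points lie within this relative distance of a given $\tau_i$. Thus $w_n'-w_n=o_p(1)$.

The vector $w_n'$ is independent of $(E_j)_{j\in\mathcal J}$. For events $A$ determined by these spacings, \eqref{LR} therefore gives
\[
\Prob_n(A)=\E^0[\Lambda(w_n)]\,\Prob_n^0(A)+O(1/D)+o(1).
\]
Taking $A$ to be the whole space shows that $\E^0\Lambda(w_n)=1+O(1/D)+o(1)$. Let $D\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}\label{a3}

\begin{proof}
\emph{The EL expansion.} Put $\theta_0=(\gamma,b)^\top$ and $g_j=x_j(Y_j-x_j^\top\theta_0)$. Lemma~\ref{l1}(a) and monotonicity give $\max_{j\le k+1}|nV_{(j)}-j|=o_p(k)$. By (T), uniformly in $j\le k$,
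\begin{equation}\label{YE}
Y_j=\{x_j^\top\theta_0+o_p(k^{-1/2})\}E_j .
\end{equation}
Let $m=|\mathcal J|$ and take all sums over $\mathcal J$. For both designs, $m^{-1}\sum x_jx_j^\top$ has a positive definite limit $A$. Suppose that
\begin{equation}\label{EL}
m^{-1/2}\sum g_j=O_p(1),\qquad m^{-1}\sum g_jg_j^\top=\gamma^2A+o_p(1),\qquad\max_j|g_j|=o_p(\sqrt m).
\end{equation}
The standard expansion \citep{Owen} then shows that $-2$ times the log EL ratio at $\theta$ is $m(\theta-\hat\theta)^\top A(\theta-\hat\theta)/\gamma^2+o_p(1)$. Here $\hat\theta=(\hat\gamma,\hat b)^\top$ is the least squares estimator, and the expansion is uniform on $O(m^{-1/2})$ neighbourhoods of $\theta_0$.

Only such neighbourhoods matter. A bound on $-\sum\log(mw_j)$ implies a bound on $\sum(mw_j-1)^2$. By the Cauchy--Schwarz inequality, $\sum w_jx_jx_j^\top\to A$ and $\sum w_jg_j=O_p(m^{-1/2})$, uniformly over such weights. So every fixed sublevel set lies within $O_p(m^{-1/2})$ of $\theta_0$. Profiling out $b$ gives
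\begin{equation}\label{R}
R_{\mathcal J}(\gamma)=\frac{m(\hat\gamma-\gamma)^2}{\gamma^2(A^{-1})_{11}}+o_p(1).
\end{equation}

\emph{Part (b).} By Theorem~\ref{t2}(b), we may treat $(E_j)_{j\in\mathcal J}$ as i.i.d.\ exponential. Then \eqref{YE} gives \eqref{EL} and $\gamma^{-1}m^{-1/2}\sum g_j\tod\mathcal N(0,A)$. The claim follows from \eqref{R} and the bound on sublevel sets.

\emph{Part (a).} Take $H(t)=t$ and put $e_j=\log(j/(nV_{(j)}))$. Since $\Var\#\{i:V_i\le t\}\le Cnt$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Prob(|e_j|>x)\le\frac{C}{j\sinh^2(x/2)}\le\frac{4C}{jx^2},\qquad\text{and so}\qquad\E|e_j|\le C'j^{-1/2}.
\end{equation}
Applying the first bound at dyadic $j$ also shows that $\max_jj/(nV_{(j)})=O_p(1)$.

We first check the last two conditions of \eqref{EL}. On ranks $j\ge\delta k$, the laws of large numbers and the bound on the maximum transfer from independence by Theorem~\ref{t2}(a). It remains to show that $k^{-1}\sum_{j<\delta k}E_j^2$ is small in probability when $\delta$ is small. The $E_j$ with $j\le2\ell^{80}$ have sum $O_p(\ell^{81})$, so their squares sum to $o_p(k)$. For the others, use
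\[
E_j\le\frac{j}{nV_{(j)}}\;n(V_{(j+1)}-V_{(j)}).
\]
With probability tending to one, these gaps lie in $(t_1,2\delta k/n)$, and each is contained in a gap of the i.i.d.\ subsample of Lemma~\ref{l2}. The squared gaps of that subsample that meet $(0,2\delta k/n)$ have expected sum $O(\delta k/n^2)$. This gives the required bound.

Next put $\kappa=-\rho_c$, let $K$ be a linear combination of $1$ and $t^\kappa$, and set $G(t)=tK(t)$. Since $E_j=j\log(1+1/j)+j(e_j-e_{j+1})$, summation by parts gives
\[
k^{-1/2}\sum_{j=1}^kK(j/k)(E_j-1)=\int_0^1G'(t)\sqrt k\,(e_{\lceil kt\rceil}-e_{k+1})\,dt+o(1).
\]
By \eqref{cheb}, the integral over $(0,\delta)$ is $O(\sqrt\delta)$ in mean. Let $w_n(t)=k^{-1/2}(N(kt/n)-kt)$. Under independence, $w_n$ is asymptotically equicontinuous, and $\sqrt k\,e_{\lceil kt\rceil}=w_n(t)/t+o_p(1)$, uniformly on compact subsets of $(0,\infty)$. Both facts transfer by Theorem~\ref{t2}(a). By Theorem~\ref{t1}, the finite-dimensional limits of $w_n$ are those of a centred Gaussian process $w$ with covariance $\Gamma_0$. The sum therefore converges in law to
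\begin{equation}\label{lim}
\int_0^1G'(t)\{w(t)/t-w(1)\}\,dt .
\end{equation}
This verifies the first condition of \eqref{EL}.

The estimator $\hat\gamma$ corresponds to $K(t)=\kappa^{-2}(1+\kappa)\{1+\kappa-(1+2\kappa)t^\kappa\}$, and $(A^{-1})_{11}=(1+\kappa)^2/\kappa^2$. We compute the variance of \eqref{lim}; compare \citet{CG}. The function $\Gamma_0$ is homogeneous of degree one, and is continuous by Lemma~\ref{l1}(c). By Bochner's theorem, $\Gamma_0(s,t)=\int s^zt^{\bar z}\mu(dz)$ for a measure $\mu$ of mass $\sigma^2$ on the line $\operatorname{Re}z=1/2$. On that line,
\[
\Big|\int_0^1G'(t)(t^{z-1}-1)\,dt\Big|=\Big|\frac{1-z}{z}\cdot\frac{1+\kappa}{\kappa}\cdot\frac{1+\kappa-z}{\kappa+z}\Big|=\frac{1+\kappa}{\kappa}.
\]
So \eqref{lim} has variance $\sigma^2(A^{-1})_{11}$, and \eqref{R} gives the limit $\sigma^2\chi_1^2$. Finally,
\[
\Gamma(u,u)/u=1-u+2\sum_{h\ge1}\{\Prob(V_h\le u\mid V_0\le u)-u\}.
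\]
The $h$th summand is at least $-\min(u,q^h)$, which yields the lower bound on $\sigma^2$.

\emph{Part (c).} Let $1-F_0(x)=x^{-1/\gamma_0}$ for $x\ge1$, and put $u_n=2k/n$. Define
\begin{equation}\label{Hv}
H_v(t)=u_n(t/u_n)^{1+v/\sqrt k}\quad(t\le u_n),\qquad H_v(t)=t\quad(t>u_n).
\end{equation}
The corresponding marginal satisfies (T) with $b=0$ and index $\gamma_v=\gamma_0/(1+v/\sqrt k)$. For large $n$, $H_v\in\mathcal H_n$: the first two quantities in \eqref{H} are $O(\ell/\sqrt k)$, and the third is $O(\ell^{-2})$.

For a function $e$ on $(0,\infty)$, write $e^{[n]}(t)=u_n^{-1/2}e(t/u_n)$. With $\eta(t)=\sqrt2(1+\log t)\one\{t\le1\}$,
\[
\|\sqrt n(H_v'-1)-v\eta^{[n]}\|\to0 .
\]
For $\mu\in L_0^2$, let $Q(\mu,\Sigma)$ be the law of $nt+\sqrt n\{\int_0^t\mu+W(t)\}$ on $[t_1,1]$, where $W$ has covariance operator $\Sigma$. By \eqref{G}, this law is Lipschitz in $\mu$ in total variation.

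Fix $v$. With probability tending to one, $\mathcal I_n$ can be computed from $N$. Let $\phi_n(Z)$ be the conditional probability that it contains $\gamma_v$ when computed from $\mathsf SZ$. By Theorem~\ref{t1} and uniform exactness,
\begin{equation}\label{exact}
\int\phi_n\,dQ(v\eta^{[n]},\Sigma_n)\to1-\alpha
\end{equation}
whenever $\Sigma_n$ is the covariance operator of a chain satisfying (M).

From now on, $p$, $P$ and $\Sigma$ refer to Example~\ref{ex1}, so $P$ is self-adjoint. We have $u_np(u_ns,u_nt)\to2st/(s+t)^3$, with the bound $4/(s+t)$. By Hilbert's inequality and dominated convergence, the rescaled functions $(I-P)\eta^{[n]}$ converge in $L^2(0,\infty)$. Smooth compactly supported functions with integral zero are dense in that space. Given $\epsilon>0$, we can therefore choose such a function $e$ for which, for large $n$,
\[
\mu_n:=(I-P)^{-1}e^{[n]}\qquad\text{satisfies}\qquad\|\mu_n-\eta^{[n]}\|\le\epsilon .
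\]

Consider $p_\lambda(s,t)=p(s,t)+\lambda e^{[n]}(s)e^{[n]}(t)$, which has uniform marginals. On the support of the perturbation, $s\asymp t\asymp u_n$ and $p\asymp1/u_n$. Since $C_0>20$, $p_\lambda$ is a transition density satisfying (M) for $0\le\lambda\le\lambda_0$, with $\lambda_0>0$ independent of $n$. For a symmetric density, $\Sigma=2(I-P)^{-1}-I$. The rank-one inversion formula shows that $p_\lambda$ has covariance operator
\[
\Sigma+\tau\,\mu_n\otimes\mu_n,\qquad\tau=\frac{2\lambda}{1-\lambda\langle e^{[n]},\mu_n\rangle}.
\]
The inner product is bounded. So every $\tau$ in some fixed interval $(0,\tau_0)$ is obtained from an admissible sequence $\lambda_n$.

The law $Q(v\eta^{[n]},\Sigma+\tau\mu_n\otimes\mu_n)$ is the mixture of $Q(v\eta^{[n]}+x\mu_n,\Sigma)$ over $x\sim\mathcal N(0,\tau)$. Put
\[
\pi_n(x)=\int\phi_n\,dQ(v\eta^{[n]}+x\mu_n,\Sigma).
\]
These functions take values in $[0,1]$ and are uniformly Lipschitz. Let $\pi$ be any subsequential pointwise limit. By \eqref{exact},
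\[
\int\pi\,d\mathcal N(0,\tau)=1-\alpha\qquad\text{for all }\tau\in(0,\tau_0).
\]
Uniqueness of Laplace transforms, in the variable $x^2$, gives $\pi(x)+\pi(-x)=2(1-\alpha)$. Hence $\pi\ge1-2\alpha$ everywhere.

At $x=-v$, the mean $v\eta^{[n]}+x\mu_n$ has norm at most $|v|\epsilon$. Therefore
\[
\liminf_{n\to\infty}\int\phi_n\,dQ(0,\Sigma)\ge1-2\alpha-C|v|\epsilon .
\]
Let $\epsilon\to0$ and apply Theorem~\ref{t1} once more to obtain the first assertion of (c). It follows that $\mathcal I_n$ contains both $\gamma_0$ and $\gamma_v$ with probability at least $1-3\alpha-o(1)$. Since $\sqrt k\,|\gamma_v-\gamma_0|\to\gamma_0|v|$ and $v$ is arbitrary, the second assertion follows.
\end{proof}

\end{document}
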